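\documentclass{article}
\usepackage{amsmath,amssymb,natbib,algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Effective Sample Size of a Subsample Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how accurate an ensemble can be when it averages $m$ base learners, each built on $k$ of the $n$ training examples, and the base learner may be chosen freely. For noiseless binary responses from a class of VC dimension $D$, we show that the worst-case minimax squared error is, up to absolute constants,
\[
\min\Big\{1,\ \frac{D}{n}+\frac{D^2}{k^2}+\frac{D^2}{k(D+\log m)}\Big\}.
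\]
For a fixed class, the best ensemble therefore behaves as though it had $\min\{n,\,k^2,\,k(1+\log m)\}$ observations. The regime $k=o(\sqrt n)$, in which Mentch and Hooker developed inference for random forests, is exactly the regime in which every ensemble falls behind the full-sample rate by a diverging factor, however many subsamples are used. We obtain a matching pair of bounds for Lipschitz regression with an unknown design as well, and these limit the length of confidence intervals for the regression function.
\end{abstract}

\section{Introduction}

This paper asks how much accuracy is given up by building an ensemble from small subsamples. \citet{MH} showed that an average of $m$ trees, each grown on $k$ of $n$ observations, is an incomplete U-statistic, and they used this fact to construct confidence intervals and tests when $k=o(\sqrt n)$. Their framework admits general base learners and every growth rate of $m$, and they point out that small subsamples leave time to build many more trees. Their intervals are centered at the expected prediction. Whether the bias can be made small enough for inference about the regression function is left open.

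This suggests that a better base learner, supported by enough subsamples, might make up for a small $k$. We determine, up to constants, how far this is possible.

We observe independent pairs $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, from a distribution $P$ with regression function $F(x)=\E[Y\mid X=x]$. Our main setting is that of probably approximately correct (PAC) learning, in which $Y=F(X)$ is binary and $F$ belongs to a known class of VC dimension $D$. As in \citet{MH}, the ensemble reports a real-valued average rather than a vote. The best error available from the full sample is of order $D/n$ \citep{HLW}, and from one subsample it is $D/k$. We find three regimes between these extremes. While $\log m\le D$, no ensemble improves on a single subsample by more than a constant in the worst case. The error then falls in proportion to $1/\log m$. Finally it stops at $D/n+D^2/k^2$. In particular, a U-statistic of order $\sqrt{nD}$ can be as accurate as any learner, and one of smaller order cannot.

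Much of the later work on subsampled forests has dealt with bias by enlarging $k$. \citet{WA} obtain intervals for $F$ from honest trees with $k=n^{\beta}$ and $\beta$ close enough to one, and \citet{PCM} allow $k=o(n)$ under a condition on a variance ratio. \citet{TDNN} cancel a leading bias term by combining two ensembles with weights of opposite sign. \citet{ZDW} study averages over disjoint subsamples in smooth parametric problems, and \citet{Su} balance the variance of subbagging against an assumed rate for its bias. These analyses begin with a given learner, whereas we optimize over all learners. In PAC theory, optimal rates for votes over subsamples were established by \citet{Hanneke}, \citet{Larsen}, \citet{AHLZ} and \citet{RZ}, in each case with subsamples of size proportional to $n$. We are not aware of an earlier characterization of the error of an average in terms of $n$, $k$, $m$ and $D$.

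Several of our tools come from other areas. The square in $k^2$ has the same source as the $\sqrt n$ degree needed to approximate the OR function \citep{NS}, which is closely tied to quantum search \citep{Beals}. Gaining a logarithm through unbiased estimation of a Chebyshev polynomial is familiar from \citet{WY}. The three-lines theorem was used for statistical bounds by \citet{PSW}, and the effect of a high-order zero on a bounded polynomial goes back to \citet{Lorentz}. The closest earlier result is that of \citet{SSG}. They show that a quantum algorithm can learn to error $\epsilon$ with $O(D\epsilon^{-1/2}\log^9(1/\epsilon))$ oracle calls at fixed confidence, and that $\Omega(D\epsilon^{-1/2})$ calls are needed. We borrow their plan of sampling from the region where the current predictor errs. To reach our rate, we must remove the logarithms and carry out such sampling within a U-statistic whose variance and Monte Carlo error are both controlled.

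Section~\ref{sec:poly} defines the ensembles and states the main result. The optimal base learner is constructed in Section~\ref{sec:learner}, and Section~\ref{sec:ci} turns to noisy regression and confidence intervals. Proofs are collected in Appendix A, and a variant for bounded design densities is given in Appendix B.

\section{Ensemble Methods as Polynomials}\label{sec:poly}

We first describe the predictors to which our lower bounds apply. Throughout, $1\le k\le n$ and $m\ge1$, and logarithms are natural.

\subsection{Subsample Ensembles}

An \emph{$(n,k,m)$-ensemble} is any predictor of the form
\begin{equation}\label{eq:ens}
U(x)=\sum_{i=1}^m T_i(x;Z_{S_i};\omega).
\end{equation}
Here $\omega$ is a randomization parameter independent of the data, each $S_i=S_i(\omega)$ is a set of at most $k$ indices, and the $T_i$ are arbitrary square-integrable functions. Subbagging is the case in which the $S_i$ are independent uniform subsets of size $k$ and $T_i=h/m$ for one symmetric kernel $h$. The definition also covers the subsampled random forests, internal sampling scheme and crossed design of \citet{MH}, as well as combinations of different learners with weights of either sign.

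Along a segment of distributions $(1-t)P_0+tP_1$, the expectation of \eqref{eq:ens} is a polynomial in $t$ of degree at most $k$. We will see that $m$ bounds the size of this polynomial at complex $t$. Together, these two restrictions limit how quickly the expected prediction can respond to a rare part of the feature space.

\subsection{The Minimax Risk}

Let $\cF$ be a class of $\{0,1\}$-valued functions, taken countable to avoid questions of measurability. Define
\[
\cR_{n,k,m}(\cF)=\inf_U\ \sup_P\ \E\big(U(X)-F(X)\big)^2 .
\]
The infimum is over $(n,k,m)$-ensembles, the supremum is over all $P$ under which $Y=F(X)$ for some $F\in\cF$, and $X$ is an independent test point. Write
\[
\kappa_D=k\,\min\{k,\ D+\log m\}.
\]

\begin{theorem}\label{thm:vc}
There are absolute constants $c,C>0$ such that the following hold for all $n,k,m$ and $D\ge1$.
\begin{enumerate}
\item[(i)] If $\cF$ has VC dimension at most $D$, then
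\[
\cR_{n,k,m}(\cF)\le C\min\{1,\ D/n+D^2/\kappa_D\},
\]
and this bound is attained by subbagging a single kernel.
\item[(ii)] The supremum of $\cR_{n,k,m}(\cF)$ over such classes is at least
\[
c\min\{1,\ D/n+D^2/\kappa_D\}.
\]
\item[(iii)] If $\cF$ contains two functions that agree at one point and differ at another, then $\cR_{n,k,m}(\cF)\ge c\,(1/n+1/\kappa_1)$.
\end{enumerate}
\end{theorem}

Some consequences deserve mention. Consider a fixed class, such as trees with a given number of leaves in a given dimension. By (i) and (iii),
\[
\cR_{n,k,m}(\cF)\asymp\frac{1}{\min\{n,\ k^2,\ k(1+\log m)\}}.
\]
The full-sample rate is thus attainable if and only if $k\gtrsim\sqrt n$ and $1+\log m\gtrsim n/k$. When $k=o(\sqrt n)$, even the complete U-statistic loses a factor of order $n/k^2$. When $k\asymp\sqrt n$, the rate is recovered, and $\exp\{\Theta(\sqrt n)\}$ subsamples are necessary and sufficient. Polynomially many subsamples gain at most a factor of order $\log n$ over one. By (ii), they gain only a constant in the worst case once $D\ge\log n$.

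The improvement over $D/k$ requires base learners that predict outside the range of the responses. We show after the proof of (ii) that an average of learners with values in $[0,1]$, such as ordinary trees, has worst-case risk at least $c\min\{1,D/k\}$ for every $m$. Additional subsamples help because they allow us to use a kernel with less bias and much greater variance.

\section{Constructing the Base Learner}\label{sec:learner}

The construction has two steps. We first show that an ensemble can imitate an idealized procedure that samples from rare events. We then design such a procedure for an arbitrary VC class.

\subsection{Sampling from Rare Events}

Let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of the first kind of degree $\ell\ge2$, put $\gamma_\ell=\mathrm{Ch}_\ell(1+2/\ell^2)$, and define
\begin{equation}\label{eq:s}
s_\ell(p)=1-\frac{\gamma_\ell-\mathrm{Ch}_\ell(1-2p)}{(\gamma_\ell-1)(1+\ell^2p)} .
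\end{equation}
The numerator vanishes at $p=-1/\ell^2$, so $s_\ell$ is a polynomial of degree less than $\ell$. Lemma~\ref{lem:s} shows that it maps $[0,1]$ into $[0,1]$, vanishes at $0$, and is at least $1/10$ when $p\ge\ell^{-2}$.

A \emph{query} $(E,\ell)$ to an event $E$ succeeds with probability $s_\ell(P(E))$, in which case it returns a fresh draw from $P(\cdot\mid E)$. Otherwise it returns the symbol $\bot$. A \emph{query procedure} makes queries $(E_1,\ell_1),\dots,(E_M,\ell_M)$ and outputs a uniformly bounded predictor $\hat F$. The integers $\ell_t$ are fixed in advance, but each event may depend on the earlier answers. The costs of the procedure are
\[
L_1=\sum_t\ell_t,\qquad L_2=\sum_t\ell_t^2 .
\]

Actually seeing an event of probability $\ell^{-2}$ takes about $\ell^2$ observations. Reproducing the query in expectation takes only $\ell$. If $s_\ell(p)=\sum_j a_jp^j$ and $N$ of $\nu\ge\ell$ observations fall in $E$, then
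\[
\hat s_{\ell,\nu}(N)=\sum_j a_j\binom{N}{j}\Big/\binom{\nu}{j}
\]
is unbiased for $s_\ell(P(E))$. Algorithm~\ref{alg:sim} uses these possibly negative numbers as branching weights.

\begin{algorithm}
\begin{algorithmic}
\STATE Given disjoint blocks of $\nu_1,\dots,\nu_M$ observations and a list $a$ of $t-1$ answers
\STATE If $t=M+1$, return the prediction $\hat F(x)$ determined by $a$
\STATE Let $E_t$ be the event determined by $a$
\STATE Count the number $N$ of observations from block $t$ that lie in $E_t$
\STATE If $N=0$, return $W(a,\bot)$
\STATE Let $Z^*$ be the first of these observations and let $\hat s=\hat s_{\ell_t,\nu_t}(N)$
\STATE Return $(1-\hat s)\,W(a,\bot)+\hat s\,W(a,Z^*)$
\end{algorithmic}
\caption{The statistic $W(a)$}\label{alg:sim}
\end{algorithm}

Our kernel is $W(\emptyset)$, averaged over all orderings of the subsample.

\begin{proposition}\label{prop:sim}
There is an absolute constant $C_1$ with the following property. For any query procedure with $L_1\le k$ and $C_1L_2\le n$, there is a kernel of order $k$ whose subbagged ensemble satisfies, for all $P$ and $x$,
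\[
\E U(x)=\E\hat F(x),\qquad \var\,U(x)\le\Big(\frac{C_1L_2}{n}+\frac{B}{m}\Big)\var\,\hat F(x),
\]
where $B=\exp(C_1L_1^2/k)$. If $C_1L_2\le k$, we may take $B=1$.
\end{proposition}

The three terms of our rate correspond to the three requirements $L_2\lesssim n$, $L_1\le k$ and $B\le m$.

\subsection{Learning with Queries}

Fix $\epsilon\in(0,1)$. For $j\ge0$ let
\[
r_j=2^{j+3},\qquad \Pi_j=\prod_{i<j}r_i,\qquad \epsilon_j=\epsilon\,\Pi_j^4,\qquad \tau_j=\frac12-\sum_{i<j}\frac1{r_i},
\]
so that $\tau_j>1/4$. Let $J$ be the first index with $\epsilon_J\ge1$. For $j<J$, put $\ell^{(j)}=\lceil r_j\epsilon_j^{-1/2}\rceil$ and $M_j=C_3Dr_j^{12}$, where $C_3$ is a large absolute integer. We run Algorithm~\ref{alg:learn} from $(0,\emptyset)$ to obtain $f$, and output $\hat F=1\{f\ge1/2\}$.

\begin{algorithm}
\begin{algorithmic}
\STATE If $j=J$, return the first member of $\cF$ consistent with $S$ (the first member of $\cF$ if there is none)
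\FOR{$i$ in 1 to $r_j$}
\STATE Compute $f_i=\mathrm{Learn}(j+1,S)$
\STATE Set $E_i=\{(x,y):|f_i(x)-y|\ge\tau_{j+1}\}$
\STATE Make $M_j$ queries $(E_i,\ell^{(j)})$ and add the examples returned to $S$
\ENDFOR
\STATE Return the average of $f_1,\dots,f_{r_j}$
\end{algorithmic}
\caption{$\mathrm{Learn}(j,S)$}\label{alg:learn}
\end{algorithm}

Making later predictors correct on samples from the error regions of earlier ones is the idea behind the learners of \citet{Simon} and \citet{Hanneke}. Here the branching grows with the depth, so the thresholds $\tau_j$ stay away from zero while the costs of the levels remain summable.

\begin{proposition}\label{prop:learn}
If $\cF$ has VC dimension at most $D$ and $Y=F(X)$ with $F\in\cF$, then $\E(\hat F(X)-F(X))^2\le\epsilon$. Moreover, $L_1\le C_2D/\sqrt\epsilon$ and $L_2\le C_2D/\epsilon$ for an absolute constant $C_2$.
\end{proposition}

The proof uses only that a query succeeds with probability at least $0.09$ when $P(E)\ge\ell^{-2}$. Theorem 3.2 of \citet{SSG} implements such a query with $O(\ell)$ quantum oracle calls. Hence, at any fixed confidence level, Proposition~\ref{prop:learn} and Markov's inequality also remove the factor $\log^9(1/\epsilon)$ from their bound, a question raised in that paper.

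\section{Confidence Intervals}\label{sec:ci}

We now consider noisy responses and a single prediction point $x^*=(\tfrac12,\dots,\tfrac12)$. Let $\cP$ consist of the distributions under which $X$ has a density of at least $1/2$ on $[0,1]^d$, $|Y|\le1$, and $|F(x)-F(x')|\le\|x-x'\|_\infty$. No upper bound is placed on the density.

\begin{theorem}\label{thm:lip}
For $m\ge n$, with constants depending only on $d$,
\[
\inf_U\ \sup_{P\in\cP}\ \E\big(U(x^*)-F(x^*)\big)^2\ \asymp\ n^{-2/(d+2)}+\kappa_1^{-2/d},
\]
where the infimum is over $(n,k,m)$-ensembles. The lower bound holds for all $m\ge1$, and the upper bound is attained by subbagging.
\end{theorem}

Suppose that an interval $U(x^*)\pm z\,\mathrm{sd}(U(x^*))$ covers $F(x^*)$ with probability at least $1/2$ throughout $\cP$. By Chebyshev's inequality its bias is at most $z+2$ standard deviations, so its root mean squared error is at most $z+3$ standard deviations. For fixed $z$, the interval must therefore have length at least of order
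\[
n^{-1/(d+2)}+\kappa_1^{-1/d}
\]
at some $P\in\cP$, whatever the base learner. Conversely, Markov's inequality gives a valid fixed-length interval of this order around our ensemble.

Since $n^{d/(2d+4)}=o(\sqrt n)$, subsamples of the size allowed by \citet{MH} can support intervals of the optimal order in every dimension. The cost lies in the number of subsamples. For $d\ge3$ and $k\le\sqrt n$, it is necessary that $\log m\gtrsim n^{(d-2)/(2d+4)}$. If the density is also bounded above, Appendix B shows that the requirement becomes $\log m\gtrsim(\log n)^2$, so polynomially many subsamples are still too few.

\section{Discussion}

Viewing an ensemble as a U-statistic gives access to its sampling distribution. It also makes the expected prediction a polynomial in $P$, and we have shown that this determines the attainable accuracy. Bias can be exchanged for Monte Carlo error at a logarithmic rate, until a subsample of size $k$ does the work of $k^2$ observations.

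The upper bounds establish sharpness and are not practical proposals. Their constants are large, and we make no claim that the kernels can be evaluated efficiently. The lower bounds concern sums of the form \eqref{eq:ens}. They do not cover majority votes, ratios of ensembles, subsamples chosen after seeing the data, or learners fitted to the residuals of a whole ensemble. A bias correction that beats these bounds must leave the form \eqref{eq:ens} in some such way.

Two questions remain. The dependence on $D$ in Theorem~\ref{thm:vc} is sharp for the hardest classes and may be milder for particular ones. We also do not know the corresponding rate for general VC classes with noisy labels.

\appendix
\section*{Appendix A.}

We start with three elementary inequalities. For complex $z$ write $\lambda(z)=|z|+|1-z|$. If $z=\sin^2\varphi$, then
\[
1+2(\im\varphi)^2\ \le\ \lambda(z)=\cosh(2\im\varphi)\ \le\ e^{2(\im\varphi)^2}.
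\]
Given $u(z)=\sum_jb_j\binom kjz^j(1-z)^{k-j}$, let $\bar u$ be the same polynomial with $|b_j|$ in place of $b_j$. The triangle inequality gives
\begin{equation}\label{eq:bern}
|u(z)|\le\lambda(z)^k\,\bar u\big(|z|/\lambda(z)\big).
\end{equation}
If $G$ is a trigonometric polynomial of degree at most $K$, the maximum principle applied to $e^{\pm iK\varphi}G(\varphi)$ gives
\begin{equation}\label{eq:trig}
|G(\varphi)|\le e^{K|\im\varphi|}\sup_{\mathbb R}|G| .
\end{equation}
Taking $G(\varphi)=g(\sin^2\varphi)$, we see that every polynomial $g$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:bw}
|g(z)|\le\exp\big\{\ell\sqrt{2(\lambda(z)-1)}\big\}\sup_{[0,1]}|g| .
\end{equation}

The first two lemmas are used for the lower bounds and the next two for the upper bounds.

\begin{lemma}\label{lem:kernel}
For every $(n,k,m)$-ensemble there is a symmetric kernel $h_x(z_1,\dots,z_k;\omega)$, not depending on $P$, such that for all $x$ and all real $c$,
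\[
\E h_x=\E U(x),\qquad \E(h_x-c)^2\le m\,\E(U(x)-c)^2 .
\]
\end{lemma}

\noindent\textbf{Proof.} Fix $x$ and $\omega$, and enlarge each $S_i$ to size $k$. Let $h_x$ be the symmetrization of $\sum_iT_i(x;z_1,\dots,z_k;\omega)$. It has the same mean as $U$.

Write the Hoeffding decomposition as $U=\sum_{A\subseteq\{1,\dots,n\}}U_A$. A component vanishes unless $A$ lies in some $S_i$, so at most $m\binom kj$ components of order $j$ are nonzero. Let $\tilde U_A$ be the symmetrization of $U_A$ in its $|A|$ arguments. Symmetrizing over $k$ arguments spreads a component of order $j$ evenly over the $\binom kj$ subsets of that size. The canonical kernel of order $j$ of $h_x$ is therefore $\binom kj^{-1}\sum_{|A|=j}\tilde U_A$. By the Cauchy--Schwarz inequality,
\[
\var\,h_x=\sum_{j\ge1}\binom kj^{-1}\Big\|\sum_{|A|=j}\tilde U_A\Big\|_2^2\le m\sum_{A\ne\emptyset}\|U_A\|_2^2=m\,\var\,U .
\]
Add the squared distance from the common mean to $c$, and integrate over $\omega$. $\square$

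\begin{lemma}\label{lem:strip}
Let $G$ be a trigonometric polynomial of degree at most $3k$. Suppose that $|G|\le A$ on $\mathbb R$ and that $|G(\varphi)|\le A\sqrt m\,e^{3k(\im\varphi)^2}$ on $\mathbb C$. Then, for every $D\ge1$,
\[
|G(\varphi)|\le Ae^{3D/2}\quad\text{whenever}\quad|\im\varphi|\le\frac{D}{3\sqrt{\kappa_D}} .
\]
\end{lemma}

\noindent\textbf{Proof.} Put $\Lambda=D+\log m$. If $k\le\Lambda$, then $\kappa_D=k^2$ and the claim follows from \eqref{eq:trig}. Otherwise $\kappa_D=k\Lambda$. Let $\beta=\sqrt{\Lambda/(3k)}$. On the lines $\im\varphi=\pm\beta$ we have $|G|\le Ae^{3\Lambda/2}$. Hadamard's three-lines theorem then gives
\[
|G(\varphi)|\le A\exp\{3\Lambda|\im\varphi|/(2\beta)\}\qquad\text{for }|\im\varphi|\le\beta .
\]
It remains to note that $D/(3\sqrt{k\Lambda})\le\beta D/\Lambda\le\beta$. $\square$

\begin{lemma}\label{lem:s}
Let $\nu\ge\ell\ge2$, $p\in[0,1]$, $y=\ell^2p$ and $s=s_\ell(p)$. Then
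\[
s\ge\frac{y}{5(1+y)},\qquad \frac1{1+y}\le1-s\le\frac2{1+y}.
\]
If $N$ is binomial with parameters $\nu$ and $p$, then with $C_0=320e^4$,
\[
\var\,\hat s_{\ell,\nu}(N)\le\big(e^{C_0\ell^2/\nu}-1\big)\,s(1-s).
\]
\end{lemma}

\noindent\textbf{Proof.} All derivatives of $\mathrm{Ch}_\ell$ at $1$ are nonnegative, and the first two are $\ell^2$ and $\ell^2(\ell^2-1)/3$. Thus $\gamma_\ell\ge3+\frac23(1-\ell^{-2})\ge7/2$. The bounds on $1-s$ follow from $|\mathrm{Ch}_\ell|\le1$ on $[-1,1]$. Since $1-\mathrm{Ch}_\ell(1-2p)\le2y$, we also have
\[
s\ge\frac{\gamma_\ell-3}{\gamma_\ell-1}\cdot\frac y{1+y}\ge\frac{y}{5(1+y)}.
\]
In particular, $s(1-s)\ge\min\{y,1/y\}/20$.

For the variance we may assume $0<p<1$. Put $\sigma^2=p(1-p)$ and $c_j=s_\ell^{(j)}(p)/j!$. Write $N=\xi_1+\dots+\xi_\nu$ with Bernoulli summands. The symmetric statistic $\hat s$ is a linear combination of the sums $\sum_{|A|=j}\prod_{i\in A}(\xi_i-p)$. Taking expectations under other values of the success probability identifies the coefficients as $c_j/\binom\nu j$. By orthogonality,
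\begin{equation}\label{eq:var}
\var\,\hat s=\sum_{j=1}^{\ell-1}c_j^2\sigma^{2j}\Big/\binom\nu j .
\end{equation}
We bound $c_j$ by applying Cauchy's estimate to $g=1-s_\ell$.

Suppose first that $y<1$. On the circle $|z-p|=j^2/\ell^2$ we have $\lambda(z)\le1+2j^2/\ell^2$, so $|g(z)|\le e^{2j}$ by \eqref{eq:bw}. Hence
\[
c_j^2\sigma^{2j}\le e^{4j}(\ell/j)^{4j}p^j\le y\,(e^4\ell^2/j^2)^j .
\]

Now suppose that $y\ge1$, and use the circle $|z-p|=j\sigma/\ell$. There
\[
\lambda(z)^2\le\frac{|z|^2}{p}+\frac{|1-z|^2}{1-p}=1+\frac{j^2}{\ell^2}.
\]
The polynomials $g(z)$ and $\ell^2zg(z)/2$ have degree at most $\ell$ and are bounded by $1$ on $[0,1]$. By \eqref{eq:bw}, both are bounded by $e^j$ on the circle. If $j\le\sqrt y/2$, then $|z|\ge p/2$ and so $|g(z)|\le4e^j/y$. If $j>\sqrt y/2$, then $|g(z)|\le e^j\le4j^2e^j/y$. In both cases $|g(z)|\le4e^{2j}/y$, and
\[
c_j^2\sigma^{2j}\le16y^{-2}(e^4\ell^2/j^2)^j .
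\]

Insert these bounds in \eqref{eq:var} and use $\binom\nu j\ge(\nu/j)^j$ and $j^j\ge j!$. We obtain
\[
\var\,\hat s\le16\min\{y,1/y\}\big(e^{e^4\ell^2/\nu}-1\big)\le320\,s(1-s)\big(e^{e^4\ell^2/\nu}-1\big).
\]
Finally, $320(e^v-1)\le e^{320v}-1$ for $v\ge0$. $\square$

\begin{lemma}\label{lem:W}
Let $\nu_t\ge\ell_t$ and $B_t=\max\{1,e^{C_0\ell_t^2/\nu_t}-1\}$. For every $P$ and every real $c$, the statistic $W=W(\emptyset)$ satisfies
\[
\E W=\E\hat F(x),\qquad \E(W-c)^2\le\Big(\prod_tB_t\Big)\E(\hat F(x)-c)^2 .
\]
\end{lemma}

\noindent\textbf{Proof.} We use induction on the number of queries, the case of none being trivial. If $P(E_1)=0$, both the procedure and $W$ follow the branch $\bot$. Otherwise, given any positive value of $N$, the observation $Z^*$ has law $P(\cdot\mid E_1)$. Since $\hat s(0)=0$, we may define $Z^*$ by an independent draw when $N=0$ without changing $W$. Then $\hat s$, $Z^*$ and the later blocks are independent.

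For fixed numbers $\alpha$ and $\beta$, the variable $(1-\hat s)\alpha+\hat s\beta$ has mean $\mu=(1-s)\alpha+s\beta$. By Lemma~\ref{lem:s}, its second moment is at most
\[
\mu^2+B_1s(1-s)(\alpha-\beta)^2\le B_1\big\{(1-s)\alpha^2+s\beta^2\big\}.
\]
Apply this conditionally on $Z^*$ and the later blocks, with $\alpha=W(\bot)-c$ and $\beta=W(Z^*)-c$. The weights $1-s$ and $s$ are the probabilities of the two outcomes of the first query, so the induction hypothesis for each continuation gives both claims. $\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:sim}.} Let $C_1=\lceil2C_0\rceil$. First take $\nu_t=\ell_t\lfloor k/L_1\rfloor$. These blocks fit in a subsample of size $k$, and $\nu_t\ge\ell_tk/(2L_1)$. Let $h$ be the symmetrization of the resulting $W$. By Lemma~\ref{lem:W},
\[
\E h=\E\hat F(x),\qquad \var\,h\le\exp(C_1L_1^2/k)\,\var\,\hat F(x).
\]

Next take $\nu_t=C_1\ell_t^2$, for which every $B_t$ equals $1$. After symmetrization this gives a second kernel $h'$, of order $n'=C_1L_2\le n$, with the same mean and with $\var\,h'\le\var\,\hat F(x)$.

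The complete U-statistics on $n$ observations with kernels $h$ and $h'$ are symmetric and have equal expectations under every finitely supported $P$. By the uniqueness theorem of \citet{Halmos}, they are the same function. A U-statistic of order $n'$ has variance at most $n'/n$ times that of its kernel \citep{Hoeffding}. The complete U-statistic with kernel $h$ therefore has variance at most $(C_1L_2/n)\var\,\hat F(x)$. Averaging over $m$ independent uniform subsamples adds at most $\var(h)/m$.

If $n'\le k$, the same uniqueness argument on $k$ observations identifies $h$ with the U-statistic of $h'$. In that case $\var\,h\le\var\,\hat F(x)$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:learn}.} For any finite set $S$ of examples labeled by $F$, the output $f$ of $\mathrm{Learn}(j,S)$ is an average of members of $\cF$ consistent with $S$. We show by downward induction on $j$ that, for all such $S$,
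\begin{equation}\label{eq:ind}
\E\,P\big(|f(X)-F(X)|\ge\tau_j\big)\le\epsilon_j .
\end{equation}
This is trivial for $j=J$, and the case $j=0$ gives the error bound.

Let $j<J$. Since $F$ is binary, $|f-F|$ is the average of the $|f_i-F|$. At a point lying in at most one $E_i$, this average is less than $\tau_{j+1}+1/r_j=\tau_j$. It is therefore enough to bound $P(E_i\cap E_{i'})$ for $i<i'$.

Condition on everything before the queries to $E_i$, and suppose that $P(E_i)\ge(\ell^{(j)})^{-2}$. The number $N$ of successful queries is binomial with success probability at least $0.09$, so $\E(N+1)^{-1}\le(0.09M_j)^{-1}$. Given $N$, the answers are independent draws from $P(\cdot\mid E_i)$. Let $\eta_i$ be the supremum of the error under $P(\cdot\mid E_i)$ over members of $\cF$ consistent with these answers. For a class of sets of VC dimension $D$, the expected uniform deviation of empirical frequencies from probabilities in $N$ draws is at most $C\sqrt{D/N}$ \citep[Theorem 8.3.23]{Vershynin}. Using $\eta_i\le1$ when $N=0$, and then Jensen's inequality, we find that the conditional mean of $\eta_i$ is at most $C'\sqrt{D/M_j}$. This is at most $r_j^{-6}/4$ if $C_3$ is large.

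The function $f_{i'}$ is an average of members consistent with these answers, and $|f_{i'}-F|\ge1/4$ on $E_{i'}$. Markov's inequality gives $P(E_i\cap E_{i'})\le4\eta_iP(E_i)$. Allowing also for the case $P(E_i)<(\ell^{(j)})^{-2}$, and applying the induction hypothesis to $f_i$, we have
\[
\E\,P(E_i\cap E_{i'})\le r_j^{-6}\epsilon_{j+1}+(\ell^{(j)})^{-2}\le2\epsilon_j/r_j^2 .
\]
There are fewer than $r_j^2/2$ pairs, which proves \eqref{eq:ind}.

Level $j$ makes $\Pi_jr_jM_j$ queries in all, and $\ell^{(j)}\le2r_j\epsilon^{-1/2}\Pi_j^{-2}$. Thus
\[
L_1\le\frac{2C_3D}{\sqrt\epsilon}\sum_{j\ge0}\frac{r_j^{14}}{\Pi_j},\qquad
L_2\le\frac{4C_3D}{\epsilon}\sum_{j\ge0}\frac{r_j^{15}}{\Pi_j^3}.
\]
Both series converge because $\Pi_j=2^{j(j+5)/2}$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:vc}.}

\medskip
\noindent\emph{(i)} Let $\epsilon=C'(D/n+D^2/\kappa_D)$ with $C'$ large. If $\epsilon\ge1$, predict $1/2$. Otherwise use Proposition~\ref{prop:learn}. Then $L_1^2\le C_2^2\kappa_D/C'\le k^2$ and $C_1L_2\le n$, so Proposition~\ref{prop:sim} applies.

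If $\log m\le D$, then $\kappa_D\le2kD$. Hence $\epsilon\ge C'D/(2k)$, so $C_1L_2\le k$ and $B=1$. If $\log m>D$, then $\kappa_D\le2k\log m$, so $C_1L_1^2/k\le\log m$ and $B\le m$. In either case $U(x)$ has the same bias as $\hat F(x)$ and at most twice its variance. Its risk is at most $2\epsilon$. $\square$

\medskip
\noindent\emph{(ii)} For a prime $q>D$, let the feature space be $\mathbb F_q^2\cup\{*\}$. For each polynomial $\pi$ over $\mathbb F_q$ of degree less than $D$, let $f_\pi$ be the indicator of its graph, with $f_\pi(*)=0$. A shattered set must lie on one graph, and any $D$ points of a graph determine it. The class therefore has VC dimension at most $D$.

Let $Q_\pi$ be the law of $(X,Y)$ when $Y$ is a fair coin, $a$ is independent and uniform on $\mathbb F_q$, and $X=(a,\pi(a)+1-Y)$. Then $Y=f_\pi(X)$ under each distribution
\[
P_{t,\pi}=(1-t)\,\delta_{(*,0)}+t\,Q_\pi,\qquad0\le t\le1 .
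\]
Draw $\pi$ uniformly, the training data from $P_{t,\pi}$, and a test pair $(X_0,Y_0)$ from $Q_\pi$. Call the draws from $Q_\pi$ informative. The values of $\pi$ at any $D$ distinct points are independent and uniform, which has the following consequence.
\begin{quote}
$(\star)$ Given that fewer than $D$ training examples are informative, and that their first coordinates and that of $X_0$ are distinct, $Y_0$ is a fair coin independent of $X_0$ and the training data.
\end{quote}
Given fewer than $D$ informative examples, distinctness fails with probability at most $D^2/q$.

Let $R$ be any number exceeding the supremum in (ii). For each $q$, choose an ensemble with worst-case risk at most $R$. Then
\begin{equation}\label{eq:risk}
\E(Y_0-U(X_0))^2\le R/t,\qquad0<t\le1 .
\end{equation}
At $t=\min\{1,D/(2n)\}$, fewer than $D$ of the $n$ examples are informative with probability at least $1/2$. Applying $(\star)$ and letting $q\to\infty$ gives $R\ge t/8$. This accounts for the term $D/n$.

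For the other term, let $h$ be the kernel from Lemma~\ref{lem:kernel} and put $\xi=(2Y_0-1)(Y_0-h_{X_0})$. Let $b_j$ be the mean of $\xi$ given that exactly $j$ of the $k$ arguments of $h$ are informative. Then $\E\xi=u(t)=\sum_jb_j\binom kjt^j(1-t)^{k-j}$. By \eqref{eq:risk} and Lemma~\ref{lem:kernel}, applied conditionally on $\pi$ and $X_0$,
\begin{equation}\label{eq:u}
|u(t)|\le\sqrt{R/t},\qquad \bar u(t)\le(\E\xi^2)^{1/2}\le\sqrt{mR/t}.
\end{equation}
Taking $t=1/2$ shows that each conditional second moment of $\xi$ is at most $2^{k+1}mR$, whatever $q$. We may therefore pass to a subsequence of primes along which all $b_j$ converge. By $(\star)$ and the Cauchy--Schwarz inequality, $b_j\to1/2$ for $j<D$. From now on $u$ denotes the limiting polynomial. It obeys the bounds on $|u|$ and $\bar u$ in \eqref{eq:u}, and $u(t)-1/2$ is divisible by $t^D$.

Set $G(\varphi)=\sin\varphi\cdot u(\sin^2\varphi)$, a trigonometric polynomial of degree at most $2k+1$. On the real line $|G|\le\sqrt R$. By \eqref{eq:bern} and \eqref{eq:u},
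\[
|G(\varphi)|\le\sqrt{mR}\;\lambda(\sin^2\varphi)^{k+1/2}\le\sqrt{mR}\;e^{3k(\im\varphi)^2}.
\]
Let $\rho=\min\{1,D/(3\sqrt{\kappa_D})\}$. Lemma~\ref{lem:strip} gives $|G|\le\sqrt R\,e^{3D/2}$ on the disc $|\varphi|\le\rho$. The function $G(\varphi)-\frac12\sin\varphi$ vanishes to order at least $2D+1$ at zero, so the Schwarz lemma yields
\[
\big|G(\rho/10)-\tfrac12\sin(\rho/10)\big|\le10^{-2D-1}\big(\sqrt R\,e^{3D/2}+\tfrac12\sinh\rho\big)\le\sqrt R+\rho/1000 .
\]
Since $|G(\rho/10)|\le\sqrt R$ and $\frac12\sin(\rho/10)\ge0.049\rho$, we conclude that $\sqrt R\ge\rho/50$. $\square$

\medskip
For an average of learners with values in $[0,1]$, the kernel $h$ also takes values in $[0,1]$, so $\xi\ge0$ and every $b_j\ge0$. At $t=\min\{1,D/(2k)\}$ this gives $u(t)\ge1/4$ and hence $R\ge t/16$, as claimed in Section~\ref{sec:poly}.

\medskip
\noindent\emph{(iii)} Suppose that $f_0$ and $f_1$ agree at $x_1$ and differ at $x_2$. Repeat the proof of (ii) with $D=1$, with $(x_1,f_0(x_1))$ in place of $(*,0)$, with $\pi$ uniform on $\{0,1\}$, and with $Q_\pi$ the point mass at $(x_2,f_\pi(x_2))$. When no example is informative, $Y_0$ is exactly an independent fair coin, so no limit is needed. $\blacksquare$

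\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:lip}.} For $w\le1$, let $I_w$ be the cube of side $w$ centered at $x^*$, and let $\psi(x)=(w/2-\|x-x^*\|_\infty)_+$.

\emph{Lower bound.} Take $Y\in\{-1,1\}$. With a uniform design, the models $F=\psi$ and $F=0$ have $\chi^2$ divergence at most $w^{d+2}/4$ per observation. The two-point argument with $w=n^{-1/(d+2)}$ gives the classical term $n^{-2/(d+2)}$ \citep{Stone}.

For the second term, let $Q_0$ have $X$ uniform on $[0,1]^d$ and $F=0$, and let $Q_1$ have $X$ uniform on $I_w$ and $F=\psi$. The distributions $P_t=(1-t/2)Q_0+(t/2)Q_1$, $0\le t\le1$, form a segment in $\cP$, with regression functions
\begin{equation}\label{eq:Ft}
F_t=\frac{t}{t+(2-t)w^d}\,\psi .
\end{equation}
Put $\rho=1/(3\sqrt{\kappa_1})$ and choose $w$ so that $w^d=\sin^2(\rho/10)$.

Suppose that the root mean squared error is at most $w/24$ under every $P_t$, and let $u(t)=\E_{P_t}U(x^*)$. Since $F_0(x^*)=0$ and $F_{w^d}(x^*)\ge w/6$, we have $u(w^d)-u(0)\ge w/12$. Also $\E_{P_t}U(x^*)^2\le w^2$. The coefficient $b_j$ of $u$ is the mean of the kernel in Lemma~\ref{lem:kernel} when $j$ arguments come from $P_1$ and the rest from $P_0$. Thus $|u|\le w$ and $\bar u\le w\sqrt m$ on $[0,1]$.

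By \eqref{eq:bern}, Lemma~\ref{lem:strip} applies to $G(\varphi)=u(\sin^2\varphi)$ with $A=w$ and $D=1$. As $G-G(0)$ has a double zero at the origin, the Schwarz lemma gives
\[
|u(w^d)-u(0)|\le(e^{3/2}+1)\,w/100<w/12 .
\]
This is a contradiction, so the worst-case root mean squared error exceeds $w/24\asymp\kappa_1^{-1/d}$.

\emph{Upper bound.} Let $w=2^{-J}$. For $j=J,J-1,\dots,0$, query the event $\{X\in I_{2^{-j}}\}$ with $\ell=\lceil6\cdot2^{jd/2}\rceil$. Output the response from the first successful query, or $0$ if all fail. Each event has probability at least $2^{-jd}/2$, so each query fails with probability at most $1/4$ by Lemma~\ref{lem:s}. The output has variance at most $1$ and absolute bias at most
\begin{equation}\label{eq:bias}
\sum_{i=0}^J4^{-i}\,2^{i-1}w+4^{-J-1}\le2w .
\end{equation}
Here $L_1\le Cw^{-d/2}$ and $L_2\le Cw^{-d}$.

Choose $w$ as the smallest power of two that is at least $C'\max\{n^{-1/(d+2)},\kappa_1^{-1/d}\}$, and predict $0$ if $w>1$. For $C'$ large we have $L_1\le k$, $C_1L_2\le n$ and $B\le(em)^{1/3}$. Proposition~\ref{prop:sim} bounds the mean squared error by $4w^2+Cw^{-d}/n+2m^{-2/3}$. This has the required order because $m\ge n$. $\blacksquare$

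\section*{Appendix B.}

\subsection*{Bounded Design Densities}

Let $\cP_b$ be the subset of $\cP$ in which the density is also at most $2$. The probability of each cube is now known up to a constant, and this changes the rate at which subsamples can be exchanged for bias.

\begin{theorem}\label{thm:bdd}
Let $m\ge n\ge k\ge44+11\log n$. With constants depending only on $d$, the minimax mean squared error at $x^*$ of $(n,k,m)$-ensembles over $\cP_b$ lies between
\[
c\big\{n^{-2/(d+2)}+k^{-2/d}e^{-C\sqrt{\log m}}\big\}\quad\text{and}\quad C\big\{n^{-2/(d+2)}+k^{-2/d}e^{-c\sqrt{\log m}}\big\}.
\]
\end{theorem}

\noindent\textbf{Proof.} \emph{Lower bound.} The first term is obtained as before. Let $V=12+\sqrt{\log m}$ and $a=w^d=e^{-2V}/k$. The distributions $P_t$ above belong to $\cP_b$ for $t\le a$. Let $\delta$ be the largest root mean squared error among them. We may assume $\delta\le w/2$, since otherwise there is nothing to prove.

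By Lemma~\ref{lem:kernel} under $P_a$ and the Cauchy--Schwarz inequality,
\[
|u(z)|^2\le mw^2\Big(\frac{|z|^2}{a}+\frac{|1-z|^2}{1-a}\Big)^k=mw^2\Big(1+\frac{|z-a|^2}{a(1-a)}\Big)^k .
\]
Hence $|u(a\zeta)|\le ew\sqrt m$ for $|\zeta-1|\le e^V$. Define
\[
H(\zeta)=\{2+(1-a)\zeta\}\,u(a\zeta)-w\zeta/2 .
\]
On that disc $|H|\le4we^{V+V^2/2}$, and on $[0,1]$ we have $|H|\le3\delta$ by \eqref{eq:Ft}. At $\zeta_0=-2/(1-a)\in[-4,-2]$, however, $H(\zeta_0)\ge w$.

Let $H_r$ be the Taylor polynomial of $H$ at $1$ of degree $r=\lceil2V\rceil$. For $|\zeta-1|\le5$, Cauchy's estimates give
\[
|H-H_r|\le\eta:=we^{V+V^2/2}(5e^{-V})^r .
\]
Since $5e^{4-V}\le e^{-V/2}$, we have $e^{4r}\eta\le w/4$. Applying \eqref{eq:bw} to $H_r$, with $\lambda(\zeta_0)\le9$, gives
\[
w\le e^{4r}(3\delta+\eta)+\eta\le3e^{4r}\delta+w/2 .
\]
Thus $\delta\ge we^{-4r}/6$, which is the required bound.

\emph{Upper bound.} We modify the procedure used for Theorem~\ref{thm:lip}. For the cube $I_{2^{-j}}$, replace $s_\ell(p)$ by $s(p)=2^{jd}p/4$ and use $\hat s(N)=2^{jd}N/(4\nu)$ with any $\nu\ge1$. On $\cP_b$ we have $1/8\le s\le1/2$ and $\var\,\hat s\le(2^{jd}/\nu)s(1-s)$. Query each cube $11$ times. Since $(7/8)^{11}<1/4$, the bound \eqref{eq:bias} still holds.

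The proof of Lemma~\ref{lem:W} applies on $\cP_b$ with factors $\max\{1,2^{jd}/\nu\}$. Under every $P$, inside $\cP_b$ or not, the same recursion shows that $\E W$ does not depend on the block sizes. The uniqueness argument of Proposition~\ref{prop:sim} therefore applies too. Taking $\nu=2^{jd}$ shows that the complete U-statistic has variance at most $22w^{-d}/n$, provided that this is at most $1$.

Let $j_0$ be the largest integer with $44\cdot2^{j_0d}\le k$. Let $J$ be the largest integer satisfying both $J\le j_0+c\sqrt{\log m}$ and $22\cdot2^{J(d+2)}\le n$. To form the kernel, take $\nu=2^{jd}$ for $j\le j_0$ and $\nu=\lfloor k/(22J)\rfloor\ge1$ for $j_0<j\le J$. These blocks use at most $k$ observations. The factor for a query is $1$ if $j\le j_0$ and at most $J\,2^{(j-j_0)d}$ otherwise.

If $J\le j_0$, then $\var\,h\le1$. If $\Delta=J-j_0>0$, then
\[
\log\var\,h\le11\Delta\,(\log J+\Delta d\log2)\le\tfrac13\log m
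\]
for $c$ small, because $J\le\log_2m$. The mean squared error is at most $5w^2+m^{-2/3}$ with $w=2^{-J}$, and the choice of $J$ gives the result. $\blacksquare$

\end{document}
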